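# Offline Policy Evaluation under Bellman Completeness Costs the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

When the total reward is at most 1, offline policy evaluation in tabular MDPs and in linear MDPs with anchor points is nearly independent of the horizon $H$ (Ren et al., 2021). We determine the horizon dependence for general value-function approximation under its two classical assumptions, Bellman completeness and all-policy concentrability $C$. Given $K$ logged episodes:

- We construct an estimator with error $\widetilde O\big(CH^{1/4}/\sqrt K\big)$. Least-squares analyses give an error of order $H^{1/2}/\sqrt K$.
- We prove that every estimator has worst-case error $\Omega\big(\min\{1,\sqrt C\,H^{1/4}/\sqrt K\}\big)$. This holds for time-homogeneous MDPs with two actions, known rewards and a Bellman-complete linear class of dimension three.
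- We show that the lower bound rises to $\Omega\big(\min\{1,\sqrt{CH/K}\}\big)$ if the episodes are replaced by independent transitions with the same marginals, or if only the target policy is covered.

For constant $C$, accuracy $\epsilon$ therefore takes $\widetilde\Theta(\sqrt H/\epsilon^2)$ episodes. The same exponent governs policy selection and discounted problems. The estimator models neither variances nor density ratios. It tests the Bellman equation only at steps where a convex function of the candidate values is close to its recent record within the episode.

## 1 Introduction

Offline policy evaluation (OPE) estimates the value of a policy from episodes that were logged under other policies. A basic question is how many more episodes are needed as the horizon grows, once the total reward is normalized to lie in $[0,1]$ (Jiang and Agarwal, 2018).

Ren, Li, Dai, Du and Sanghavi (2021) showed that, with well-covered data, the cost is only logarithmic in time-homogeneous tabular MDPs and in linear MDPs with anchor points. They asked whether this extends to more general models, and they left general function approximation open.

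The standard assumptions in that setting are Bellman completeness of the value class and concentrability of the data (Munos, 2003; Chen and Jiang, 2019). Under them, least-squares analyses require a number of episodes that is linear in $H$. The usual remedy is to weight samples by their inverse variance. But completeness concerns only conditional means, so two states that look identical to the value class may have very different variances. This leaves the following question:

> *What does a long horizon cost in offline evaluation when only value functions can be modeled?*

The answer is $\sqrt H$ episodes, strictly between the tabular rate and the least-squares rate.

- **Upper bound.** For arbitrary finite classes, $\widetilde O(C^2\sqrt H/\epsilon^2)$ episodes suffice for every accuracy $\epsilon$, with no burn-in term (Theorem 1).
- **Lower bound.** $\Omega(C\sqrt H/\epsilon^2)$ episodes are necessary, so horizon-free evaluation is impossible (Theorem 2).
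- **Both conditions on the data are needed.** Without whole episodes, or without coverage of policies other than the target, the cost is $\Omega(CH/\epsilon^2)$ (Theorem 3).

With per-step rewards in $[0,1]$ and $n$ transitions, the minimax error is thus $H^{7/4}/\sqrt n$. The tabular rate is $H^{3/2}/\sqrt n$ and the least-squares rate is $H^2/\sqrt n$. Our bounds match in $H$ and $\epsilon$ up to logarithms. They leave a factor $C$ open in the number of episodes.

**Technique Overview.** Along the target policy, the one-step variances of its value function sum to $O(1)$. Along the logged episodes they can sum to $\Omega(H)$, and the learner is not told which steps have low variance.

We locate those steps by convexity. Under the target policy, a convex function $Z$ of the candidate values drifts upward in proportion to the variance, up to the Bellman error. The variance is therefore small wherever no policy can increase $Z$ in expectation. These pairs play the role of anchor points, but their existence need not be assumed. An optimal stopping argument shows that a candidate with the wrong value has substantial Bellman error on exactly these pairs, and all-policy concentrability ensures that the data visit them.

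They are the pairs where $Z$ touches an unknown supermartingale lying above it. A bounded supermartingale moves by about $H^{-1/2}$ per step on average, so a slowly decaying running maximum of $Z$ identifies them to that precision. The imprecision admits a total variance of $H\cdot H^{-1/2}=\sqrt H$. The lower bound shows that this loss is real, by hiding a random walk with steps of size $H^{-1/2}$ in the state.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats evaluation, and Section 5 treats optimization over a policy class. Section 6 covers linear classes and discounting, and Section 7 concludes. The appendices contain complete proofs.

## 2 Related Work

Table 1 normalizes the total reward to 1 and counts $H$ independent transitions as one episode. It omits dimension factors and logarithms of class sizes.

**Table 1.** Episodes needed for accuracy $\epsilon$.

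| Analysis | Model | Coverage and data | Episodes |
|---|---|---|---|
| Ren et al. (2021) | Tabular, or linear MDP with anchor points | Minimum visiting probability $d_m$ | $\widetilde\Theta(1/(d_m\epsilon^2))$ |
| Duan and Wang (2020) | Linear complete class | Feature divergence $\chi^2$ | $\widetilde O((1+\chi^2)H/\epsilon^2)$, leading term |
| Squared-error analyses, e.g. Xie et al. (2021) | General complete class | Concentrability, independent transitions | $\widetilde O(CH/\epsilon^2)$ |
| Theorem 1 | General complete class | All policies, episodes | $\widetilde O(C^2\sqrt H/\epsilon^2)$ |
| Theorem 2 | Linear complete class, $d=3$ | All policies, episodes | $\Omega(C\sqrt H/\epsilon^2)$ |
| Theorem 3 | Linear complete class, $d=3$ | Independent transitions, or target policy only | $\Omega(CH/\epsilon^2)$ |

**Offline Policy Evaluation.** Duan and Wang (2020) analyze fitted Q-evaluation under linear completeness and give a lower bound of the same order. Their notion of coverage concerns only the features seen by the target policy, and Theorem 3(b) is a density-ratio counterpart of their lower bound. Min et al. (2021) use variance weighting in linear MDPs, where second moments are also linear. Jia, Qian, Rakhlin and Wei (2024) study the price of unknown variances in contextual bandits.

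Testing Bellman residuals against weight functions follows Zanette and Wainwright (2022), and building tests from pairs of candidates follows Xie and Jiang (2021). Our tests are written as betting scores (Shafer, 2021). What is new is the history-dependent choice of weights.

**Offline Policy Optimization.** Our form of completeness, with a helper class, comes from Antos et al. (2008) and Chen and Jiang (2019). A recent preprint (arXiv:2612.22753) proves sample lower bounds of order $H^2$ for finding a near-optimal policy from offline data under completeness and concentrability. It also gives an upper bound linear in $H$ with generative access.

Trajectory data do not remove the hardness of evaluation under realizability alone (Jia, Rakhlin, Sekhari and Wei, 2024), but they help under linear $q^\pi$-realizability (Tkachuk et al., 2024). Our lower bounds borrow the device of hiding a label in a large state space from Foster et al. (2022).

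**Horizon-Free Reinforcement Learning.** Horizon-free online bounds are known for tabular MDPs (Wang et al., 2020; Zhang et al., 2021; Zhou et al., 2026) and linear MDPs (Zhang et al., 2024). Wang et al. (2024) obtain online and offline bounds from a realizable class of transition models. All of these settings constrain the whole next-state distribution. Theorem 2 shows that, for evaluation, constraining only the backups of a value class is not enough.

## 3 Problem Setup

**Notation.** We write $[N]=\{1,\dots,N\}$ and set $\mathrm{sgn}(0)=1$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms, including those of class sizes.

### 3.1 Markov Decision Process

The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, a time-homogeneous kernel $P$, mean reward $r$, initial distribution $\mu$ and horizon $H$. We write $x=(s,a)$ for a state-action pair. For a policy $\pi$, let $\xi_h^\pi(x)$ be the probability of reaching $x$ at step $h$, let $Q^\pi=(Q_h^\pi)_{h\in[H]}$ be the action-value function, and let $v^\pi$ be the expected total reward.

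Fix a Markov target policy $\pi$. For a sequence $f=(f_1,\dots,f_H)$ of functions on $\mathcal S\times\mathcal A$, set $f_{H+1}=0$ and
$$
f_h(s)=\sum_a\pi_h(a|s)f_h(s,a),\qquad (\mathcal Tf)_h(x)=r(x)+Pf_{h+1}(x),
$$
where $PV(x)=\sum_{s'}P(s'|x)V(s')$. Then $Q^\pi=\mathcal TQ^\pi$.

### 3.2 Offline Reinforcement Learning

The learner receives $K$ independent episodes $(s_1,a_1,r_1,\dots,s_{H+1})$ of a behavior policy $\pi_b$, so there are $n=KH$ transitions. The behavior policy may depend on the history of the episode. In particular, it may be a mixture of several policies. None of $P,r,\mu,\pi_b$ needs to be known.

## 4 Offline Policy Evaluation

### 4.1 The Record Estimator

The estimator takes a finite class $\mathcal F$ of sequences with values in $[0,1]$ and a finite helper class $\mathcal G$ of sequences with values in $[0,2]$. It also takes a coverage bound $C\ge1$ and a failure probability $\delta\in(0,1)$. Define
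$$
\iota=\log\frac{10|\mathcal F||\mathcal G|}{\delta},\qquad L=2+\log K,\qquad W=L\sqrt H,\qquad \zeta=\frac1{KH},
$$
$$
\lambda=400\,C\sqrt{\frac{W\iota}{K}},\qquad \kappa=\frac1{2\sqrt H},\qquad B=54\,CW,\qquad \alpha=\frac{\lambda}{80B}.
$$

Each candidate $f\in\mathcal F$ faces one test for every pair $(f',g)\in\mathcal F\times\mathcal G$. Here $f'$ is a guess for $Q^\pi$ and $g$ is a guess for $\mathcal Tf$. Put
$$
Z_h=|f_h-f'_h|+\lambda(1-f_h)^2,\qquad b_h=|f_h-g_h|+2\zeta .
$$
The first formula defines $Z_h$ both on pairs and on states, and it gives $Z_{H+1}=\lambda$. In each episode the test does the following.

1. It tracks the decaying record $M_1=Z_1(s_1)$, $\;M_{h+1}=\max\{(1-\kappa)M_h,\;Z_{h+1}(s_{h+1})\}$.
2. It calls step $h$ a *near-record* if $M_h-Z_h(x_h)\le B\,b_h(x_h)$. It sets $I_h=1$ if $h$ is a near-record and $\sum_{j<h}I_jb_j(x_j)<1$. Otherwise it sets $I_h=0$.
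3. With $w_h=I_h\,\mathrm{sgn}\big(f_h(x_h)-g_h(x_h)\big)$ and $\mathrm{td}_h=f_h(x_h)-r_h-f_{h+1}(s_{h+1})$, it computes the score
$$
\mathcal E=\prod_{h\in[H]}\big(1+\alpha w_h\,\mathrm{td}_h\big).
$$

The candidate $f$ is rejected if, for some $(f',g)$, the product of the $K$ scores exceeds $e^\iota$. The estimator picks any surviving $\hat f$ and returns the average $\hat v^\pi$ of $\hat f_1(s_1)$ over the $K$ initial states. If $\lambda>1$ or no candidate survives, it returns 0.

### 4.2 Theoretical Guarantee

**Assumption 1 (Bounded Total Reward).** Rewards are nonnegative. From every initial state and under every policy, $\sum_{h\in[H]}r_h\le1$ almost surely.

**Assumption 2 (Data Coverage).** For every Markov policy $\pi'$ and all $h,x$, we have $\xi_h^{\pi'}(x)\le C\,\xi_h^{\pi_b}(x)$.

**Assumption 3 (Realizability and Completeness).** Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^\pi\|_\infty\le\zeta$. For every $f\in\mathcal F$, some $g\in\mathcal G$ satisfies $\|g-\mathcal Tf\|_\infty\le\zeta$.

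Ordinary Bellman completeness is the case $\mathcal G=\mathcal F$. The tolerance $\zeta$ allows finite covers of infinite classes.

**Theorem 1.** Under Assumptions 1–3, for every $K\ge1$, with probability at least $1-\delta$,
$$
|\hat v^\pi-v^\pi|\le 2000\,C\,H^{1/4}\sqrt{\frac{L\iota}{K}} .
$$

The dependence on $H$ and $K$ is optimal up to logarithms.

**Theorem 2.** There is an absolute constant $c_0>0$ such that the following holds for all $H\ge32$, $C\ge30$ and $K\ge1$. There is a finite family $\mathfrak M$ of time-homogeneous MDPs satisfying Assumptions 1–3 with
$$
\inf_{\hat v}\max_{\mathcal M\in\mathfrak M}\mathbb P_{\mathcal M}\Big(|\hat v-v^\pi|\ge c_0\min\Big\{1,\;H^{1/4}\sqrt{C/K}\Big\}\Big)\ge\frac13 .
$$
The MDPs have two actions. They share the following objects, which the estimator may know:

- the initial distribution and a deterministic reward function with values in $[0,1/H]$;
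- a stationary target policy and a behavior policy that draws actions i.i.d.;
- classes with $|\mathcal F|=2$ and $|\mathcal G|\le4$;
- a three-dimensional linear space that contains $r$ and is exactly closed under the Bellman backup of $\pi$.

The next result shows that the two conditions on the data cannot be weakened.

**Theorem 3.** Let $H\ge32$, $C\ge30$ and $K\ge1$, and change the setting in one of two ways.

- (a) For each $h$, the data contain $K$ transitions distributed as step $h$ of a behavior episode, and all $KH$ transitions are independent.
- (b) Assumption 2 is required only for $\pi'=\pi$.

In either case there is a finite family of instances, with $|\mathcal F|=2$ and $|\mathcal G|\le4$, such that every estimator errs by at least $c_0\min\{1,\sqrt{CH/K}\}$ with probability at least $1/3$ on some member. These instances also share a complete three-dimensional linear space.

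**Remark.** The classes consist of whole sequences $(f_1,\dots,f_H)$. If the layers are unrelated, $\iota$ grows with $H$. It need not grow if they share parameters. Section 6 treats two standard settings in which $\iota$ has no polynomial dependence on the horizon.

### 4.3 Proof Sketch

The full proof is in Appendix A. The candidate $f^\circ$ survives because its temporal differences have conditional mean almost zero. The work is in rejecting every candidate with a wrong value.

Assume $\lambda\le1$. Fix $f\in\mathcal F$, and consider the test with $f'=f^\circ$ and $\|g-\mathcal Tf\|_\infty\le\zeta$. Let $\sigma_h^2(x)=\mathrm{Var}_{s'\sim P(\cdot|x)}\big(f_{h+1}(s')\big)$. The first lemma converts variance into drift.

**Lemma 1 (Variance as Drift).** For all $h$ and $x$,
$$
PZ_{h+1}(x)-Z_h(x)\ge\lambda\sigma_h^2(x)-3b_h(x).
$$

Next define the Snell envelope (Snell, 1952) of $Z$ over all policies:
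$$
\Psi_{H+1}=\lambda,\qquad \Psi_h(x)=\max\{Z_h(x),\,P\Psi_{h+1}(x)\},\qquad \Psi_h(s)=\max_a\Psi_h(s,a).
$$
It appears only in the analysis. Set $\rho_h(x)=\Psi_h(x)-P\Psi_{h+1}(x)\ge0$ and $\psi=\mathbb E\,\Psi_1(s_1)$. From now on, $\mathbb E$ refers to one behavior episode.

**Lemma 2 (Contact Set).**

1. We have $\lambda\le\Psi_h\le2$, and $Z_h\le\Psi_h$ on pairs and on states. The process $\Psi_h(s_h)$ is a supermartingale under every policy.
2. If $\rho_h(x)>0$, then $Z_h(x)=\Psi_h(x)$ and $\rho_h(x)\le3b_h(x)$.
3. The sum $A=\sum_h\rho_h(x_h)$ satisfies $\psi\le\lambda+C\,\mathbb EA$ and $\mathbb EA^2\le4\,\mathbb EA$.

A wrong value makes $\psi$ large. By Lemma 2, the data then carry a large Bellman error at steps where $Z$ touches $\Psi$. The last lemma implies that most of this error falls on near-records. Its proof adapts the potential behind Doob's $L\log L$ inequality (see Acciaio et al., 2013).

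**Lemma 3 (Tracking).** Let $X_1,\dots,X_{H+1}$ be a supermartingale with values in $[1/K,2]$. Set $\overline M_1=X_1$ and $\overline M_{h+1}=\max\{(1-\kappa)\overline M_h,X_{h+1}\}$. Then
$$
\mathbb E\,\overline M_{H+1}+\kappa\sum_{h\in[H]}\mathbb E\big[\overline M_h-X_h\big]\le L\,\mathbb EX_1 .
$$

A slow decay makes the record lag behind $\Psi$, at a cost of order $1/\kappa$. A fast decay lets noisy steps count as near-records, at a cost of order $\kappa H$. The two costs balance at $\sqrt H$.

## 5 Offline Policy Optimization

We now consider choosing the best member of a finite class $\Pi$ of Markov policies. The class need not contain an optimal policy. Run the record estimator for each $\pi\in\Pi$ with failure probability $\delta/|\Pi|$, and let $\hat\pi$ maximize $\hat v^\pi$.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold, and that Assumption 3 holds for each $\pi\in\Pi$. With probability at least $1-\delta$,
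$$
\max_{\pi\in\Pi}v^\pi-v^{\hat\pi}\le4000\,C\,H^{1/4}\sqrt{\frac{L(\iota+\log|\Pi|)}{K}} .
$$
Conversely, on the family of Theorem 2 these assumptions hold for a class $\Pi$ of two policies, with $\mathcal F$ and $\mathcal G$ of constant size. Every rule that returns a member of this $\Pi$ loses at least $c_0\min\{1,H^{1/4}\sqrt{C/K}\}$ with probability at least $1/3$ on some instance.

The upper bound follows from Theorem 1 and a union bound. The lower bound is proved in Appendix B.2.

## 6 Extensions to Linear Classes and Discounted MDPs

**Linear Bellman completeness.** For a stationary policy $\pi$, write $P^\pi f(x)=\sum_{s',a'}P(s'|x)\pi(a'|s')f(s',a')$.

**Theorem 5.** Let $\pi$ be stationary. Let $\mathcal L$ be a known $d$-dimensional space of bounded functions with $r\in\mathcal L$ and $P^\pi\mathcal L\subseteq\mathcal L$. Under Assumptions 1 and 2, the conclusion of Theorem 1 holds for suitable classes with
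$$
\iota\le3(d^2+d)\log(6KH^2)+\log(10/\delta).
$$
The error is therefore $\widetilde O\big(CdH^{1/4}/\sqrt K\big)$.

This needs neither anchor points nor a linear transition kernel. By Theorem 2, the factor $H^{1/4}$ is necessary already for $d=3$.

**Discounted MDPs.** Suppose that after each step the episode moves, with probability $1-\gamma$, to an absorbing state $\bot$ with no reward. Rewards lie in $[0,1]$, and the expected total reward is at most 1 from every state under every policy. Assumption 2 is replaced by the weaker condition
$$
\sum_{h\ge1}\xi_h^{\pi'}(x)\le C\sum_{h\ge1}\xi_h^{\pi_b}(x)\quad\text{for all }\pi'\text{ and all non-absorbed }x .
$$
The classes $\mathcal F$ and $\mathcal G$ now consist of single functions that vanish at $\bot$, as in the usual discounted theory.

**Theorem 6.** In this setting, Theorem 1 holds for stationary $\pi$ with $H=\lceil\log(eK)/(1-\gamma)\rceil$. Theorem 2 holds with $H=1/(1-\gamma)\ge32$.

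Both theorems are proved in Appendix C.

## 7 Conclusion

Horizon-free evaluation does not extend from tabular models to Bellman-complete classes, but the linear horizon cost of least-squares analyses is avoidable. With whole episodes and all-policy coverage, the minimax number of episodes grows as $\sqrt H$.

Two questions remain. The power of $C$ in the episode complexity lies between 1 and 2, and we have not determined it. Our estimator also enumerates the classes, and we do not know whether the rate can be attained in polynomial time for linear features.

## Appendix A. Proof of the Main Theorem

The bound in Theorem 1 equals $5\lambda$, so it is trivial if $\lambda>1$. Assume $\lambda\le1$, and note that $\lambda\ge1/K$.

Let $\mathbb E_h$ denote expectation conditional on the episode up to and including $a_h$. The variables $I_h$ and $w_h$ are determined by that history. Since $|\mathrm{td}_h|\le2$ and $\alpha\le1/4$, each factor of the score lies in $[1/2,3/2]$. Lemmas 1–3 are proved in Appendix D.

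### A.1 The Candidate $f^\circ$ Survives

Assumption 3 gives $\|f^\circ-\mathcal Tf^\circ\|_\infty\le2\zeta$. So in any test of $f^\circ$ we have $\mathbb E_h[1+\alpha w_h\mathrm{td}_h]\le1+2\alpha\zeta$. The product of the $K$ scores therefore has mean at most $e^{2\alpha}\le2$. By Markov's inequality and a union bound, $f^\circ$ is rejected with probability at most $2|\mathcal F||\mathcal G|e^{-\iota}=\delta/5$.

### A.2 Signal and Noise of the Test

Fix $f$ and the test of Section 4.3. Write $e_h=f_h-(\mathcal Tf)_h$, so that $\mathbb E_h\mathrm{td}_h=e_h(x_h)$. Since $\|g-\mathcal Tf\|_\infty\le\zeta$,
$$
|e_h|\le b_h,\qquad w_he_h(x_h)\ge I_hb_h(x_h)-3\zeta. \tag{1}
$$
Define the signal and the noise of one episode by
$$
S=\sum_hI_hb_h(x_h),\qquad Y=\sum_hI_h\,\mathbb E_h[\mathrm{td}_h^2].
$$
The stopping rule in step 2 and the bound $b_h\le4$ give $S\le5$. Also $Y\le4H$.

**Lemma 4.** If $\psi\ge4\lambda$, then $\mathbb ES\ge\psi/(9C)$ and $\mathbb EY\le5B\,\mathbb ES/\lambda$.

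*Proof.* Apply Lemma 3 to $X_h=\Psi_h(s_h)$. Since $Z\le\Psi$, we have $M_h\le\overline M_h$. Define the lag
$$
D_h=\overline M_h-\Psi_h(x_h)\ge0 .
$$
We have $\mathbb E\Psi_h(x_h)\ge\mathbb EX_{h+1}$ and $\mathbb EX_h\le\psi$. Lemma 3 therefore gives
$$
\sum_h\mathbb ED_h\le\sum_h\mathbb E[\overline M_h-X_h]+\psi\le(2L\sqrt H+1)\psi\le3W\psi, \tag{2}
$$
$$
\mathbb E\Big[M_{H+1}+\kappa\sum_hM_h\Big]\le L\psi+\kappa H\psi\le2W\psi. \tag{3}
$$

*Signal.* Suppose that $\rho_h(x_h)>0$. By Lemma 2, $\rho_h(x_h)\le3b_h(x_h)$ and $Z_h(x_h)=\Psi_h(x_h)$. If $h$ is not a near-record, then
$$
B\,b_h(x_h)<M_h-Z_h(x_h)\le D_h .
$$
So at every step,
$$
\tfrac13\rho_h(x_h)\le b_h(x_h)\,\mathbf 1\{h\text{ is a near-record}\}+D_h/B .
$$
Either $S\ge1$, or $I_h=1$ at every near-record. In both cases,
$$
S\ge\tfrac13\min\{A,3\}-\tfrac1B\sum_hD_h .
$$
Since $\min\{A,3\}\ge A-A^2/12$, Lemma 2 gives $\mathbb E\min\{A,3\}\ge\frac23\mathbb EA$. It also gives $\mathbb EA\ge(\psi-\lambda)/C\ge3\psi/(4C)$. Combining these with (2),
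$$
\mathbb ES\ge\frac{\psi}{6C}-\frac{3W\psi}{B}=\frac{\psi}{9C}. \tag{4}
$$

*Noise.* If $I_h=1$, then $h$ is a near-record, so
$$
Z_{h+1}(s_{h+1})-Z_h(x_h)\le M_{h+1}-M_h+Bb_h(x_h)\le\big[M_{h+1}-(1-\kappa)M_h\big]+Bb_h(x_h).
$$
The bracket is nonnegative at every step, and its sum over all steps is at most $M_{H+1}+\kappa\sum_hM_h$. Multiply Lemma 1 by $I_h$, sum over $h$ and take expectations. By (3) and (4),
$$
\lambda\,\mathbb E\sum_hI_h\sigma_h^2(x_h)\le(B+3)\,\mathbb ES+2W\psi\le(B+3+18CW)\,\mathbb ES\le2B\,\mathbb ES .
$$
Rewards lie in $[0,1]$, and $|e_h|\le\min\{2,b_h\}$. Hence, at $x_h$,
$$
\mathbb E_h[\mathrm{td}_h^2]\le e_h^2+2\sigma_h^2+2r\le2b_h+2\sigma_h^2+2r .
$$
The expected total reward is at most 1, so $\mathbb EY\le2\,\mathbb ES+4B\,\mathbb ES/\lambda+2$. By (4) and $\psi\ge4\lambda$, we have $2\le4.5\,C\,\mathbb ES/\lambda$. The claim follows because $2\lambda+4.5C\le B$. ∎

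### A.3 Wrong Candidates Are Rejected

Suppose that $\psi\ge4\lambda$. For $t\ge-1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. Hence
$$
\mathbb E_h\big[(1+\alpha w_h\mathrm{td}_h)^{-1}\big]\le\exp\big(-\alpha w_he_h(x_h)+2\alpha^2I_h\mathbb E_h[\mathrm{td}_h^2]\big).
$$
Let $\Gamma=\alpha\sum_hw_he_h(x_h)-2\alpha^2Y$. Successive conditioning gives $\mathbb E[\mathcal E^{-1}e^{\Gamma}]\le1$. The Cauchy–Schwarz inequality then gives $(\mathbb E\,\mathcal E^{-1/2})^2\le\mathbb Ee^{-\Gamma}$.

By (1), $\Gamma\ge\alpha S-2\alpha^2Y-3\alpha/K$. Both $\alpha S\le5\alpha$ and $2\alpha^2Y\le8\alpha^2H$ lie in $[0,1]$. For $t,u\in[0,1]$ we have $e^{-t+u}\le(1-t/2)(1+2u)\le1-t/2+2u$. Lemma 4 and the choice of $\alpha$ now give
$$
\mathbb Ee^{-\Gamma}\le e^{3\alpha/K}\Big(1-\frac\alpha2\mathbb ES+4\alpha^2\mathbb EY\Big)\le e^{3\alpha/K}\Big(1-\frac\alpha4\mathbb ES\Big)\le\exp\Big(\frac{3\alpha}K-\frac{\alpha\lambda}{9C}\Big).
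$$
The episodes are independent, so Markov's inequality gives
$$
\mathbb P\Big(\prod_{k\in[K]}\mathcal E_k\le e^\iota\Big)\le\exp\Big(\frac\iota2+\frac{3\alpha}2-\frac{K\alpha\lambda}{18C}\Big)\le e^{-\iota}.
$$
The last step uses $K\alpha\lambda/(18C)=K\lambda^2/(77760\,C^2W)\ge2\iota$ and $3\alpha\le\iota$. By a union bound, every candidate with $\psi\ge4\lambda$ is rejected, except with probability $\delta/10$.

### A.4 Completing the Proof

On the two events above, some candidate survives, and every survivor $f$ has $\psi<4\lambda$. Thus
$$
|\mathbb Ef_1(s_1)-v^\pi|\le\mathbb E|f_1(s_1)-f_1^\circ(s_1)|+\zeta\le\mathbb EZ_1(s_1)+\zeta\le\psi+\zeta\le4\lambda+\zeta .
$$
By Hoeffding's inequality, the empirical mean of $f_1(s_1)$ is within $\sqrt{\iota/(2K)}$ of its expectation for every $f\in\mathcal F$, except with probability $\delta/5$. The total error is at most $5\lambda$, and the total failure probability is below $\delta$. ∎

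## Appendix B. Proof of the Lower Bounds

### B.1 The Common Framework

**Latent models.** Each construction starts from latent models indexed by $\theta\in\{-1,0,1\}$, with a parameter $\epsilon\in(0,1/8]$. The model $\theta=0$ serves only as a reference.

A latent state is a triple $(p,\varsigma,\ell)$, with a position $p\in\mathbb Z$, a sign $\varsigma\in\{\pm1\}$ and a label $\ell\in\{0,1\}$. The pair $(p,\varsigma)$ is *visible*, and the label will be hidden. Put
$$
z=p+\ell,\qquad y=\varsigma\,\beta(p),\qquad\Delta(p)=\beta(p+1)-\beta(p),
$$
where $\beta$ is an increasing function with values in $[1/2,1]$.

The two actions are *probe*, with reward $(1+y)/(2H)$, and *reset*, with reward $1/(2H)$. Assumption 1 therefore holds. The target policy always probes, and the behavior policy ignores the state.

In each construction $\mathbb Ey_1=0$, and from every latent state
$$
\mathbb E[y'\mid\text{probe}]=\Big(1-\frac1H\Big)y+\frac{\theta\epsilon}H,\qquad\mathbb E[y'\mid\text{reset}]=0. \tag{5}
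$$

Consider the span of $\mathbf 1\{\text{probe}\}$, $y\,\mathbf 1\{\text{probe}\}$ and $\mathbf 1\{\text{reset}\}$. It contains $r$. By (5), it is closed under the Bellman backup of either constant policy. Assumption 3 holds exactly with
$$
\mathcal F=\{Q_+^\pi,Q_-^\pi\},\qquad\mathcal G=\{\mathcal T_\theta f:\theta=\pm1,\ f\in\mathcal F\}.
$$
None of these functions depends on the label.

Under the target policy, (5) gives $\mathbb Ey_h=\theta\epsilon\big(1-(1-1/H)^{h-1}\big)$. Summing the rewards,
$$
v^\pi=\frac12+\frac{\theta\epsilon}2\Big(1-\frac1H\Big)^H,\qquad\text{so}\qquad\theta\Big(v^\pi-\frac12\Big)\ge\frac\epsilon8\quad\text{for }\theta=\pm1. \tag{6}
$$
An estimate with error below $\epsilon/8$ thus identifies $\theta$.

**Hiding the label.** For each $\mathcal J\subset[2N]$ with $|\mathcal J|=N$, define an MDP $\mathcal M_{\theta,\mathcal J}$ with states $(p,\varsigma,i)$, where $i\in[2N]$. The label of a state is $\mathbf 1\{i\in\mathcal J\}$.

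To draw an initial state or a next state, first draw a latent state from model $\theta$. Then draw $i$ uniformly from the half of $[2N]$ that carries the drawn label. Identities (5) and (6) are preserved. Under any policy, the index is uniform on its half given the latent state, so ratios of state probabilities can be computed on latent states.

The *visible data* are the data with the indices removed.

**Lemma 5.** Suppose that the laws of the visible data for $\theta=1$ and $\theta=-1$ are within $1/4$ in total variation. If $N$ is large enough, every procedure fails to identify $\theta$ with probability at least $1/3$ on some $\mathcal M_{\theta,\mathcal J}$.

*Proof.* Draw $\mathcal J$ uniformly, and condition on the latent data. If they contain $t$ states, the $t$ indices are distinct except with probability $t^2/N$.

The law of the index sequence is invariant under permutations of $[2N]$. Given distinctness, it is therefore uniform over injective sequences, whatever the labels are. So the data are within $\mathbb E[t^2]/N$ of a randomization of the visible data that does not depend on $\theta$.

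Choose $N\ge24\,\mathbb E[t^2]$. The two mixtures are then within $1/3$ in total variation, so the two error probabilities sum to at least $2/3$. ∎

Let $\mathrm{KL}_\theta$ be the Kullback–Leibler divergence of the visible data in model $\theta$ from those in model 0. By Pinsker's inequality and the triangle inequality, Lemma 5 applies whenever $\mathrm{KL}_{\pm1}\le1/32$.

### B.2 Proof of Theorem 2 and of the Lower Bound in Theorem 4

**Construction.** Let
$$
\beta(p)=\frac34+\frac18\arctan\frac p{\sqrt H},\qquad u(j)=2^{-j-2}\,\mathbf 1\{j\ge-1\}\quad(j\in\mathbb Z).
$$
Then $|\beta''|\le1/(8H)$ and $\Delta\le1/(8\sqrt H)$. The distribution $u$ has mean 0 and variance 2, and $u(j+1)\ge u(j)/2$ for all $j$.

Initially $p=0$, and $\varsigma,\ell$ are independent and uniform. Under either action, draw $z'=z+j$ with $j\sim u$. Then draw $(\varsigma',\ell')$ independently of $j$ as follows, and set $p'=z'-\ell'$.

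- Under reset, $\varsigma'$ and $\ell'$ are independent and uniform.
- Under probe, $\varsigma'=\varsigma$. If $\ell=0$ then $\ell'=0$, and if $\ell=1$ then $\ell'$ is uniform.

For either label, this probe kernel gives mass $1/8$ to the state $(p+1,\varsigma,0)$, because $u(1)=u(0)/2=1/8$. We modify the kernel by moving mass $q_\theta$ from that state to the *flipped* state $(p,-\varsigma,1)$, where
$$
q_\theta=\frac{\bar\beta-(1-1/H)\beta(p)-\varsigma\theta\epsilon/H}{\beta(p)+\beta(p+1)} .
$$
Here $\bar\beta$ is the mean of $\beta(p')$ under the unmodified probe kernel. The modified kernel has
$$
\mathbb E[y']=\varsigma\big[\bar\beta-q_\theta(\beta(p)+\beta(p+1))\big],
$$
which gives (5).

We check that the modification is valid. Taylor's theorem gives $|\bar\beta-\beta(p)-\ell\Delta(p)/2|\le1/(8H)$. So the numerator of $q_0$ lies between $\ell\Delta(p)/2+3/(8H)$ and $\ell\Delta(p)/2+9/(8H)$. The denominator lies in $[1,2]$.

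Write $\eta=q_\theta-q_0$, which depends only on the visible state. For $H\ge32$,
$$
\frac{\ell\Delta(p)}4\le q_0\le\frac1{16},\qquad q_0>0,\qquad|\eta|\le\min\Big\{\frac\epsilon H,\frac{q_0}3\Big\}. \tag{7}
$$
In particular, $q_\theta\in[0,1/8]$.

The behavior policy probes with probability $\tau=5/C\le1/6$, independently at each step.

**Coverage.** Both states involved in the modification have $z'=p+1$. Hence, under every policy, $z_h$ is a random walk with step distribution $u$. A latent state with coordinate $z$ therefore has probability at most $\mathbb P(z_h=z)$ at step $h$, under any policy.

For $h\ge2$, the previous behavior action is a reset with probability $1-\tau$. So the behavior policy reaches the same state with probability at least $\frac{1-\tau}4\mathbb P(z_h=z)$. At $h=1$ the state distributions of all policies agree. Each action has behavior probability at least $\tau$. Assumption 2 follows, since $4/(\tau(1-\tau))\le C$.

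**The label cannot be ruled out.** Let $o_h$ be the visible history up to the state at step $h$, and let $\omega_h=\mathbb P_\theta(\ell_h=1\mid o_h)$. Initially $\omega_1=1/2$. There are three kinds of transition.

- After a reset, given the previous $z$ and the new position $p'$, the odds of $\ell'=1$ are $u(p'+1-z)/u(p'-z)\ge1/2$. Thus $\omega_{h+1}\ge1/3$.
- After a probe that flips the sign, $\omega_{h+1}=1$.
- After a probe with no flip and with $p'=p+j$, the outcome $\ell'=1$ has weight $\omega_hu(j)/2$. The outcome $\ell'=0$ has weight at most $(1-\omega_h)u(j)+\omega_hu(j-1)/2\le u(j)$. Thus $\omega_{h+1}\ge\omega_h/3$.

Let $t_h$ be the number of consecutive probes immediately before step $h$. The three cases give $\omega_h\ge3^{-t_h-1}$. By (7),
$$
\bar q_h:=\mathbb E_\theta[q_0\mid o_h]\ge3^{-t_h-1}\,\Delta(p_h)/4 ,
$$
where $q_0$ is evaluated at the latent state of step $h$.

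The mean value theorem gives $1/\Delta(p_h)\le8\sqrt H\big(1+(|z_h|+1)^2/H\big)$. We also have $\mathbb E(|z_h|+1)^2\le4h$ and $\mathbb E\,3^{t_h+1}\le3\sum_{j\ge0}(3\tau)^j\le6$. The actions are independent of the walk $z$, so
$$
\mathbb E_\theta[1/\bar q_h]\le192\sqrt H\,(1+4h/H). \tag{8}
$$

**Information.** Define an auxiliary latent process that agrees with model $\theta$, except that a probe at step $h$ flips with the history-dependent probability
$$
\tilde q=q_0\,(1+\eta/\bar q_h).
$$
By (7), $|\eta|\le\bar q_h/3$, so $\tilde q\in[0,1/8]$.

We claim that $(o_h,\ell_h)$ has the same law in the auxiliary process as in model $\theta$, and argue by induction on $h$. The two states between which mass is moved are determined by $o_h$. So, given $o_h$ and a probe, the law of the next latent state depends on the flip probability only through its conditional mean. That mean equals $\bar q_h+\eta$ in both processes. Resets are identical in both, which completes the induction.

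By data processing, $\mathrm{KL}_\theta$ is at most the divergence of the auxiliary latent process from the latent model 0. The two differ only at probes. At a probe, the one-step divergence is at most the $\chi^2$-divergence,
$$
\Big(\frac{q_0\eta}{\bar q_h}\Big)^2\Big(\frac1{q_0}+\frac1{1/8-q_0}\Big)\le\frac{2q_0\eta^2}{\bar q_h^{\,2}} .
$$
Given $o_h$, the right side has mean $2\eta^2/\bar q_h$. The chain rule, (7) and (8) give
$$
\mathrm{KL}_\theta\le K\sum_{h\in[H]}\tau\cdot\frac{2\epsilon^2}{H^2}\cdot192\sqrt H\Big(1+\frac{4h}H\Big)\le\frac{1920\,\tau K\epsilon^2}{\sqrt H}. \tag{9}
$$
Choose
$$
\epsilon=\min\Big\{\frac18,\ \frac{H^{1/4}}{250\sqrt{\tau K}}\Big\}.
$$
Then $\mathrm{KL}_{\pm1}\le1/32$. Lemma 5 and (6) prove Theorem 2.

For Theorem 4, let $\Pi$ consist of the two constant policies. Add the action-value function of always resetting to $\mathcal F$, and let $\mathcal G$ contain the backups of $\mathcal F$ under both policies and both signs of $\theta$. Always resetting has value exactly $1/2$. By (6), a choice from $\Pi$ that loses less than $\epsilon/8$ identifies $\theta$. ∎

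### B.3 Proof of Theorem 3

**Construction.** Now let $\beta(p)=\frac34+\frac18\arctan p$. Let $\nu$ be the latent distribution under which $\mathbb P(z=j)=2^{-j-1}$ for $j\ge0$, the pair $(\varsigma,\ell)$ is uniform and independent of $z$, and $p=z-\ell$. The initial state has law $\nu$.

A probe moves to $(p+1,\varsigma,0)$ with probability $\ell/2$. It flips to $(p,-\varsigma,\ell)$ with probability
$$
q_\theta=\frac{\ell\Delta(p)/2+\beta(p)/H-\varsigma\theta\epsilon/H}{2\beta(p)}\in[0,1/8].
$$
Otherwise it leaves the latent state unchanged. A probe never changes $z$.

In case (a), a reset keeps $z$ and redraws $(\varsigma,\ell)$ uniformly. In case (b), a reset redraws the whole latent state from $\nu$. Identity (5) holds in both cases.

Let $m=\lfloor C/4\rfloor$. The behavior policy draws a uniform residue modulo $m$. It probes at the steps with that residue and resets at all other steps.

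**Coverage.** Under the behavior policy, the state has law $\nu$ at the start and after every reset. Since $m\ge3$, this gives $\xi_h^{\pi_b}(s,a)\ge\nu(s)/m$ for both actions.

A policy that never changes $z$ reaches each state $s$ with probability at most $4\nu(s)$. This covers every policy in case (a) and the target policy in case (b). The required density ratios are therefore at most $4m\le C$.

**Information.** Reveal the residues to the learner. Consider a probe from a state with law $\nu$. The law of its visible starting state does not depend on $\theta$, and $\nu(\ell=1\mid p,\varsigma)\ge1/3$.

Given that visible state, model 0 flips with probability at least $\Delta(p)/12$ and stays with probability at least $3/8$. Model $\theta$ moves mass at most $\epsilon/H$ between these two outcomes. The visible transition therefore has divergence at most
$$
\frac{\epsilon^2}{H^2}\,\mathbb E_\nu\Big[\frac{12}{\Delta(p)}+3\Big]=O\Big(\frac{\epsilon^2}{H^2}\Big),
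$$
because $1/\Delta(p)\le8\big(1+(z+1)^2\big)$.

In case (b), an episode splits into independent pieces. Each piece is either such a probe transition or a single draw from $\nu$.

In case (a), the only other transitions that depend on $\theta$ are those that immediately follow a probe. Given $z$, model 0 gives each of the four values of $(\varsigma,\ell)$ probability at least $1/8$ after a probe. Model $\theta$ changes each of these probabilities by at most $\epsilon/H$. The reset kernel does not depend on $\theta$, so such a transition has divergence at most $32\epsilon^2/H^2$.

The expected number of transitions of each kind is at most $KH/m$. In both cases, therefore,
$$
\mathrm{KL}_\theta=O\Big(\frac{K\epsilon^2}{mH}\Big).
$$
Take $\epsilon=\min\{1/8,\,c\sqrt{mH/K}\}$ for a small absolute constant $c$, and apply Lemma 5 and (6). ∎

## Appendix C. Proofs for the Extensions

### C.1 Proof of Theorem 5

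Equip $\mathcal L$ with the supremum norm. Consider pairs $(c,T)$, where $c\in\mathcal L$ and $T$ is a linear map on $\mathcal L$, with the norm $\max\{\|c\|,\|T\|\}$. The *orbit* of such a pair is the sequence given by $f_{H+1}=0$ and $f_h=c+Tf_{h+1}$.

Let $\Theta$ be the set of pairs of norm at most 1 whose orbits take values in $[0,1]$. It contains $(r,P^\pi)$, whose orbit is $Q^\pi$. Put $\varepsilon=\zeta/(2H)$. By a volume argument, $\Theta$ contains an $\varepsilon$-net $\Theta_0$ of size at most $(3/\varepsilon)^{d^2+d}$.

Let $\mathcal F$ be the set of orbits of $\Theta_0$. Let $\mathcal G$ consist of the sequences $(c+Tf_{h+1})_{h\in[H]}$, clipped to $[0,2]$, for $f\in\mathcal F$ and $(c,T)\in\Theta_0$.

Take $(c,T)\in\Theta_0$ within $\varepsilon$ of $(r,P^\pi)$. Its orbit $f^\circ$ satisfies
$$
\|f_h^\circ-Q_h^\pi\|\le2\varepsilon+\|f_{h+1}^\circ-Q_{h+1}^\pi\|,
$$
so $\|f^\circ-Q^\pi\|_\infty\le\zeta$. For each $f\in\mathcal F$, the same pair gives a member of $\mathcal G$ within $2\varepsilon$ of $\mathcal Tf$. Thus Assumption 3 holds, and $|\mathcal F||\mathcal G|\le(6KH^2)^{3(d^2+d)}$. ∎

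### C.2 Proof of Theorem 6

**Upper bound.** Run the estimator on the first $H$ steps of each episode, padding with $\bot$. Use $f_h=f$ for all $h$, including $h=H+1$. Then $Z(\bot)=\lambda$.

Let $\Psi$ be the solution of
$$
\Psi(\bot)=\lambda,\qquad\Psi(x)=\max\{Z(x),P\Psi(x)\},\qquad\Psi(s)=\max_a\Psi(s,a).
$$
It exists because these equations define a $\gamma$-contraction on functions with values in $[\lambda,2]$.

Lemmas 1–3 hold with the same proofs, with one exception. In the first inequality of Lemma 2(3), the telescoping sum now runs over the whole episode. The part beyond step $H$ has mean at most $2\gamma^H\le2/K$, so
$$
\psi\le\lambda+C\,\mathbb E\sum_{h\ge1}\rho(x_h)\le\lambda+C\,\mathbb EA+2C/K .
$$
Since $2C/K\le\lambda/8$, the bound $\mathbb EA\ge3\psi/(4C)$ used in Lemma 4 holds whenever $\psi\ge4.5\lambda$. Appendix A uses Assumption 1 only through $r_h\in[0,1]$ and the bound on the expected total reward. It therefore applies with the threshold $4.5\lambda$ in place of $4\lambda$, and the final error is still at most $5\lambda$.

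**Lower bound.** Use the construction of Appendix B.2 with $H=1/(1-\gamma)$ and independent termination. Completeness and coverage are unchanged. Identity (6) becomes
$$
v^\pi=\frac12+\frac{\theta\epsilon\gamma}{2(1+\gamma)},
$$
so the gap from $1/2$ is still at least $\epsilon/8$.

In (9), step $h$ now has weight at most $\gamma^{h-1}$. Since $\sum_{h\ge1}\gamma^{h-1}(1+4h/H)=5H$, the same bound holds. Episode lengths have finite second moments, so Lemma 5 applies. ∎

## Appendix D. Proof of Technical Lemmas

### D.1 Proof of Lemma 1

Let $e=f_h-(\mathcal Tf)_h$ and $e^\circ=f_h^\circ-(\mathcal Tf^\circ)_h$, both evaluated at $x$. By Jensen's inequality,
$$
P|f_{h+1}-f_{h+1}^\circ|\ge|Pf_{h+1}-Pf_{h+1}^\circ|\ge|f_h-f_h^\circ|-|e|-|e^\circ| .
$$
Since $r\ge0$, we have $1-Pf_{h+1}=1-f_h+e+r\ge1-f_h-|e|$. Both $1-Pf_{h+1}$ and $1-f_h$ lie in $[0,1]$, so
$$
P(1-f_{h+1})^2=\sigma_h^2+(1-Pf_{h+1})^2\ge\sigma_h^2+(1-f_h)^2-2|e| .
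$$
Add $\lambda\le1$ times the second inequality to the first. This gives
$$
PZ_{h+1}-Z_h\ge\lambda\sigma_h^2-3|e|-|e^\circ|.
$$
Finally, $3|e|+|e^\circ|\le3|f_h-g_h|+5\zeta\le3b_h$. ∎

### D.2 Proof of Lemma 2

*Part 1.* Since $0\le Z\le2$, backward induction gives $\lambda\le\Psi_h\le2$. On pairs, $Z_h\le\Psi_h$ by definition. On states, convexity gives
$$
Z_h(s)\le\sum_a\pi_h(a|s)Z_h(s,a)\le\Psi_h(s),
$$
and at the last layer $Z_{H+1}=\Psi_{H+1}$. The supermartingale property holds because $P\Psi_{h+1}(s,a)\le\Psi_h(s)$ for every action $a$.

*Part 2.* If $\rho_h(x)>0$, the maximum that defines $\Psi_h(x)$ equals $Z_h(x)$. By part 1 and Lemma 1,
$$
\rho_h(x)\le Z_h(x)-PZ_{h+1}(x)\le3b_h(x).
$$

*Part 3.* Let $\pi'$ be greedy with respect to $\Psi$. Telescoping along $\pi'$ and applying Assumption 2,
$$
\psi=\lambda+\sum_h\sum_x\xi_h^{\pi'}(x)\rho_h(x)\le\lambda+C\,\mathbb EA .
$$
Along the behavior policy we have $\Psi_j(x_j)\le\Psi_j(s_j)$, so telescoping gives
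$$
\mathbb E_h\sum_{j\ge h}\rho_j(x_j)\le\Psi_h(x_h)\le2 .
$$
Therefore
$$
\mathbb EA^2\le2\,\mathbb E\sum_h\rho_h(x_h)\sum_{j\ge h}\rho_j(x_j)\le4\,\mathbb EA .\qquad∎
$$

### D.3 Proof of Lemma 3

For $m\in(0,2]$ and $x>0$, let $U(m,x)=m+x\log(2/m)$. Put $U_h=U(\overline M_h,X_h)$.

The map $m\mapsto U(m,x)$ is decreasing on $(0,x]$. Hence $U_{h+1}\le U\big((1-\kappa)\overline M_h,X_{h+1}\big)$. The right side is linear in $X_{h+1}$ with a nonnegative coefficient.

Condition on the past up to time $h$. Using the supermartingale property and the inequality $-\log(1-\kappa)\le\kappa+\kappa^2$ for $\kappa\le1/2$,
$$
\mathbb E[U_{h+1}\mid\text{past}]\le U_h-\kappa(\overline M_h-X_h)+\kappa^2X_h .
$$
Sum over $h\in[H]$. We have $U_{H+1}\ge\overline M_{H+1}$, $\;U_1\le X_1\big(1+\log(2K)\big)$ and $\mathbb EX_h\le\mathbb EX_1$. Since $\kappa^2H=1/4$,
$$
\mathbb E\,\overline M_{H+1}+\kappa\sum_h\mathbb E[\overline M_h-X_h]\le\Big(\frac54+\log(2K)\Big)\mathbb EX_1\le L\,\mathbb EX_1 .\qquad∎
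$$
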